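# Averaging over Soft Parity Constraints Raises the Temperature

Claude

*Autonomous unpublished manuscript*

## Abstract

Zhu and Ermon estimate the marginals of a graphical model by adding random soft parity constraints and averaging the marginals of the perturbed models. Their analysis weights each trial by its partition function, but their experiments use a plain average. We determine what the plain average computes. For models whose log-weight is concentrated, it recovers the original model until the Shannon capacity of the constraints reaches the entropy of the model. Beyond that point it recovers the same model at an explicit higher temperature. For constraints of constant length $l$, this holds up to a KL divergence of $e^{-\Omega(l)}+o(1)$ per variable. For constraints of logarithmic length, we find the limit in total variation, and we show that this length is necessary. The main tool is an invariance principle, valid for every model, by which long soft parity constraints act like fully independent noise. The principle fails for hard constraints.

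## 1. Introduction

Random parity constraints are a standard way to obtain guarantees in approximate inference. Most of the theory concerns the partition function and rests on bounds for the mean and variance of an estimator (Hsu et al., 2016; Zhao et al., 2016; Meel & Akshay, 2020). Zhu & Ermon (2015) proposed *soft* constraints, which multiply the weight of a violating configuration by $p>0$, and also used them to compute marginals. They proved that averaging the marginals of the perturbed models is asymptotically unbiased if each model is weighted by its partition function. These weights are hard to estimate, so their experiments on marginals omit them. No guarantee was given for the resulting *plain average*.

In this paper, we ask which distribution the plain average describes. The answer is a tempered version of the model. Let $w$ be the weight function, and let $H_\gamma$ be the entropy of the distribution proportional to $w^\gamma$. With $m$ constraints, the plain average describes $w^\beta$, where

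$$H_\beta=m\left[\ln2-h\!\left(\frac{p^\beta}{1+p^\beta}\right)\right]$$

and $h$ is the binary entropy in nats. If there is no solution below 1, then $\beta=1$. For $p=1/2$, the temperature starts to rise at about 12.2 constraints per bit of entropy. The value of $\beta$ can be read off from the fraction of violated constraints.

We prove this at two levels of precision. In KL divergence per variable, it holds with constraints of constant length for models with concentrated log-weight, and for all Ising grids with bounded parameters. In total variation, it holds with constraints of logarithmic length, after an explicit Gaussian correction and a tiny periodic one. The key idea is that a soft constraint can only affect the competition among nearly optimal configurations, and these are unlikely to satisfy an affine relation. We can therefore replace the constraints by independent noise, one at a time.

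The closest earlier work concerns the random energy model in a magnetic field (Derrida, 1981; Arguin & Kistler, 2014). In particular, Merhav (2008) derives the equation above for i.i.d. bits and a fully random code, at the level of free energy and magnetization. We treat interacting models and sparse linear constraints, and we identify the distribution itself. Hao et al. (2019) show that the minimum distance of a random linear code is distributed nearly as if the codewords were independent. Our invariance principle concerns the identity of the selected configuration, allows arbitrary weights, and extends to sparse constraints.

## 2. Problem Setup

Let $w:\{0,1\}^n\to[0,\infty)$ be positive on at least two configurations. Sums over $x$ range over its support. Write $E(x)=\ln w(x)$, $P_\gamma=w^\gamma/Z_\gamma$ and $P=P_1$. Let $u_\gamma$ and $\sigma_\gamma^2$ be the mean and variance of $E$ under $P_\gamma$, so that

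$$\ln P_\gamma(x)=\gamma(E(x)-u_\gamma)-H_\gamma. \tag{1}$$

We write $D$ for KL divergence and $\|\cdot\|$ for total variation distance. Marginals are compared by $\mathrm{err}(Q,Q')=\frac1n\sum_i|Q(x_i=1)-Q'(x_i=1)|$. The positive constants $C,c$ may change from line to line. They depend only on $p$ and on the constants in the hypotheses.

### 2.1. Soft Parity Constraints

Fix $p=e^{-2\lambda}\in(0,1)$ and put $\theta=\tanh\lambda$. Let $A\in\{0,1\}^{m\times n}$ have i.i.d. Bernoulli($f$) entries with $f\le1/2$, and let $b\in\{0,1\}^m$ be independent and uniform. The average constraint length is $l=fn$. Define

$$s_a(x)=(-1)^{(Ax+b)_a},\qquad T(x)=\sum_{a=1}^m s_a(x).$$

Multiplying $w$ by $p$ for each violated constraint gives the model

$$P^{A,b}(x)=\frac{w(x)e^{\lambda T(x)}}{W},\qquad W=\sum_xw(x)e^{\lambda T(x)}.$$

**Definition 1.** The *plain average* is $\bar P=\mathbb E[P^{A,b}]$. Its *independent version* $\bar P^*$ is defined in the same way, with all the $s_a(x)$ replaced by independent uniform signs.

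With exact inference in each trial, the unweighted estimator converges to the marginals of $\bar P$ as the number of trials grows.

### 2.2. The Effective Temperature

Let $I(\gamma)=\gamma\lambda\tanh(\gamma\lambda)-\ln\cosh(\gamma\lambda)$. This equals $\ln2-h(p^\gamma/(1+p^\gamma))$, the capacity of a binary symmetric channel. It increases strictly from 0, while $H_\gamma$ is positive and nonincreasing.

**Definition 2.** Set $\beta=1$ if $mI(1)\le H_1$. Otherwise, $\beta\in(0,1)$ is the unique solution of $mI(\beta)=H_\beta$.

The function $\phi(\gamma)=(\ln Z_\gamma+m\ln\cosh(\gamma\lambda))/\gamma$ satisfies $\gamma^2\phi'(\gamma)=mI(\gamma)-H_\gamma$. Hence $\beta$ minimizes $\phi$ on $(0,1]$. In both cases of the definition,

$$\phi(\beta)=u_\beta+m\lambda\tanh(\beta\lambda)+H_\beta-mI(\beta). \tag{2}$$

### 2.3. Standard Estimates

For fixed $x$, the vector $s(x)$ is uniform. Let $T$ be a sum of $m$ independent uniform signs, and let $\mathbb P_\eta$ be the law under which these signs instead have mean $\tanh\eta$. Then

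$$\mathbb P[T=k]=\cosh^m(\eta)\,e^{-\eta k}\,\mathbb P_\eta[T=k]. \tag{3}$$

A mode $k_\eta$ of $T$ under $\mathbb P_\eta$ lies within 2 of $m\tanh\eta$ and has $\mathbb P_\eta$-probability at least $1/(m+1)$.

Suppose $(T,T')$ is a sum of $m$ independent pairs of uniform signs, each with correlation at most $\rho$. Computing one factor at a time gives

$$\mathbb Ee^{\eta(T+T')}\le\cosh^{2m}(\eta)\,e^{m\rho^+},\qquad \mathbb Ee^{\eta(T+T')/2}\le\cosh^m(\eta)\,e^{-\kappa m(1-\rho)}, \tag{4}$$

where $\kappa=(1-1/\cosh\eta)/2$ and $\rho^+=\max(\rho,0)$.

We also use the Gumbel-max identity (see Hazan & Jaakkola, 2012). Let the $\lambda\xi_x$ be independent standard Gumbel variables, so that

$$\mathbb P[\xi_x\ge-z]=g(z):=1-\exp(-e^{\lambda z}).$$

The maximizer of the *score* $Y_x=E(x)/\lambda+T(x)+\xi_x$ has law $\bar P$. With independent signs it has law $\bar P^*$.

## 3. The Limit of the Plain Average

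### 3.1. An Identity for the Divergence

Let $\Delta=\phi(\beta)-\mathbb E\ln W$. Let $\mathsf{viol}$ be the expected fraction of constraints violated by a sample from $P^{A,b}$.

**Proposition 1.** *For every model and all $m$ and $f$,*

$$D(\bar P\|P_\beta)\le\Delta,\qquad \left|\mathsf{viol}-\frac{p^\beta}{1+p^\beta}\right|\le\sqrt{\frac{\Delta}{2m}}.$$

*Proof.* Let $\mu$ be the law of $(A,b,X)$ with $X\sim P^{A,b}$. We compare it with a tempered form of the planted distribution (cf. Achlioptas & Coja-Oghlan, 2008):

$$\nu(A,b,x)=\mathbb P(A,b)\,\frac{P_\beta(x)e^{\beta\lambda T(x)}}{\cosh^m(\beta\lambda)}=\mathbb P(A,b)\left(WP^{A,b}(x)e^{-\phi(\beta)}\right)^\beta.$$

By the first expression, $X$ has law $P_\beta$ and $s(X)$ has law $\mathbb P_{\beta\lambda}$ under $\nu$. By the second,

$$D(\mu\|\nu)+(1-\beta)\,\mathbb E[H(P^{A,b})]=\beta\Delta,$$

where $H$ denotes entropy. So $D(\mu\|\nu)\le\Delta$, and projecting onto $X$ proves the first claim. For the second, project onto $s(X)$. Divergence from a product law is at least the sum of the coordinate divergences. Pinsker's inequality bounds each of these below by $2(\mathsf{viol}-p^\beta/(1+p^\beta))^2$. □

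### 3.2. Constraints of Constant Length

Propositions 1–3 also hold when each constraint involves a uniformly random set of exactly $l\le n/2$ variables, as in the experiments of Zhu and Ermon.

**Proposition 2.** *Fix $\alpha>0$. If $n\ge2$, $\alpha\le m/n\le1/\alpha$ and $\beta\ge\alpha$, then*

$$\frac{D(\bar P\|P_\beta)}n\le\frac\Delta n\le C\left(\sqrt{\frac{\sigma_\beta+\ln n}{n}}+e^{-cl}\right).$$

*Proof.* We combine a weak second moment bound with concentration, following Frieze (1990). Jensen's inequality gives $\mathbb E\ln W\ge\ln Z_1$, so $\Delta\le m\ln\cosh\lambda$. We may therefore assume $\sigma:=\sigma_\beta\le n$.

Put $\eta=\beta\lambda$, $k=k_\eta$ and $\pi_0=\cosh^m(\eta)e^{-\eta k}$. Let $S=\{x:|E(x)-u_\beta|\le2\sigma\}$, and let $N$ count the $x\in S$ with $T(x)=k$. Since $P_\beta(S)\ge3/4$, equations (1) and (3) give

$$(m+1)\,\mathbb EN\ge|S|\pi_0\ge c\,e^{H_\beta-mI(\beta)-2\sigma}\ge c\,e^{-2\sigma}. \tag{5}$$

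For two configurations $x,y$, let $d=\min(|x\oplus y|,n-|x\oplus y|)$ and $\rho=\mathbb E[s_a(x)s_a(y)]$. Then $|\rho|\le e^{-ld/2n}$. For Bernoulli rows this follows from $\rho=(1-2f)^{|x\oplus y|}$. For fixed lengths, $\rho=\mathbb E(-1)^V$ with $V$ hypergeometric of variance at least $ld/4n$. Such a variable is a sum of independent Bernoulli variables (Vatutin & Mikhailov, 1982), so $|\rho|\le e^{-2\operatorname{Var}V}$. In both cases, $1-\rho\ge\min(ld/4n,1/2)$.

Choose a constant $\delta\in(0,1/2)$ with $h(\delta)\le\kappa\alpha/2$. We bound $\mathbb P[T(x)=T(y)=k]$ by Markov's inequality and (4). If $d>\delta n$, it is at most $\pi_0^2\exp(me^{-\delta l/2})$. For fixed $x$, the remaining $y$ contribute at most

$$2\pi_0\sum_{d\le\delta n}\binom nd\left(e^{-\kappa\alpha ld/4}+e^{-\kappa m/2}\right)\le4\pi_0\exp(ne^{-\kappa\alpha l/4}).$$

With (5), this gives $\mathbb EN^2\le e^R(\mathbb EN)^2$, where $R=C(\sigma+\ln n+ne^{-cl})$.

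By the Paley–Zygmund inequality, $N\ge\mathbb EN/2$ with probability at least $e^{-R}/4$. On this event, (2) and (5) give

$$\ln W\ge\ln N+u_\beta-2\sigma+\lambda k\ge\phi(\beta)-4\sigma-C\ln n.$$

Changing one constraint changes $\ln W$ by at most $2\lambda$. Hence $\ln W$ deviates from its mean by $t$ in a given direction with probability at most $e^{-t^2/2m\lambda^2}$ (McDiarmid, 1989). Comparing the two probabilities yields $\Delta\le4\sigma+C\ln n+\lambda\sqrt{2m(R+\ln4)}$. □

For Ising grids, no assumption on $\sigma_\beta$ is needed, whatever the temperature or frustration.

**Proposition 3.** *Consider an Ising model on a square grid of $n$ sites, with couplings and fields bounded by $B$ in absolute value. If $\alpha\le m/n\le1/\alpha$, then*

$$D(\bar P\|P_\beta)/n\le\Delta/n\le C(n^{-1/6}+e^{-cl}).$$

*Proof.* Cut the grid into blocks of side at most $k=\lceil n^{1/6}\rceil$ by deleting $O(n/k)$ edges. This changes $E$ by $O(n/k)$ uniformly. The same is then true of $\ln W$ and of every $\phi(\gamma)$, and hence of $\Delta=\min\phi-\mathbb E\ln W$.

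The new model consists of $O(n/k^2)$ independent blocks, so $\sigma_\gamma^2=O(nk^2)$ for all $\gamma$. Its own $\beta$ is bounded below, because $H_\gamma\ge n\ln2-6B\gamma n$ and $I(\gamma)\le\gamma^2\lambda^2/2$. Apply Proposition 2 to it. □

These bounds transfer to marginals under a concentration assumption. Suppose every sum $\sum_i\pm x_i$ has centered log moment generating function at most $Knt^2$ under $P_\beta$, as happens under Dobrushin's condition (Külske, 2003). The variational formula for divergence gives $tn\,\mathrm{err}(\bar P,P_\beta)\le\Delta+Knt^2$ for all $t>0$. Therefore $\mathrm{err}(\bar P,P_\beta)\le2\sqrt{K\Delta/n}$.

### 3.3. Soft Constraints Act Like Independent Noise

From now on the rows of $A$ are Bernoulli. The signs $s_a(x)$ are not even 4-wise independent in $x$, yet the plain average hardly detects this.

**Proposition 4.**

*(a) If $f=1/2$, then for every $n$, every $w$ and every $m\ge2$,*

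$$\|\bar P-\bar P^*\|\le C(\ln m)^5/\sqrt m,$$

*where $C$ depends only on $p$.*

*(b) For every $\alpha>0$ there is $K=K(p,\alpha)$ with the following property. If $\alpha\le m/n\le1/\alpha$, $\max_xP(x)\le e^{-\alpha n}$ and $l\ge K\ln n$, then $\|\bar P-\bar P^*\|\le C/n$.*

*Proof.* See the Appendix. □

If $w$ is the indicator of a solution set, then $\bar P^*$ is uniform on that set by symmetry. The plain average is then nearly uniform, with no need to match $m$ to the number of solutions. For general $w$, the distribution $\bar P^*$ is always flatter than $P$, which makes precise an intuition offered by Zhu and Ermon.

**Proposition 5.** *If $w(x)\ge w(y)>0$, then $1\le\bar P^*(x)/\bar P^*(y)\le w(x)/w(y)$.*

*Proof.* Let $L_x=e^{\lambda T(x)}$, and let $W'$ be $W$ with $L_x$ and $L_y$ exchanged. Then $\bar P^*(y)=\mathbb E[w(y)L_x/W']\le\mathbb E[w(x)L_x/W]=\bar P^*(x)$. The same exchange gives

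$$\frac{\bar P^*(x)}{w(x)}-\frac{\bar P^*(y)}{w(y)}=-\frac{w(x)-w(y)}2\,\mathbb E\frac{(L_x-L_y)^2}{WW'}\le0.\qquad\square$$

### 3.4. The Limit in Total Variation

**Proposition 6.** *Consider a sequence of models with $m\to\infty$ and $\sigma_\beta^2=O(m)$, satisfying the hypotheses of Proposition 4(a) or 4(b).*

*(a) If $(H_1-mI(1))/\sqrt m\to\infty$, then $\|\bar P-P\|\to0$.*

*(b) If $\beta$ stays in a compact subset of $(0,1)$, then $\|\bar P-Q\|\to0$, where*

$$Q(x)\propto w(x)^\beta\,G(x)\,\omega(E(x)),\qquad G(x)=\exp\left(-\frac{\cosh^2(\beta\lambda)\,(E(x)-u_\beta)^2}{2m\lambda^2}\right).$$

*The function $\omega$ may depend on the model, has period $\ln(1/p)$, and lies between two positive constants. For $p\ge1/2$, it satisfies $|\omega-1|<10^{-5}$. Moreover, $Q\le CP_\beta$ pointwise.*

*Proof.* By Proposition 4, we may assume that all signs are independent.

(a) This is the usual soft covering argument (cf. Han & Verdú, 1993). Write $\widehat W=W/\mathbb EW=\sum_xV_x$, where $V_x=P(x)e^{\lambda T(x)}/\cosh^m\lambda$. Since $P(x)=\mathbb EV_x$ and $\bar P^*(x)=\mathbb E[V_x/\widehat W]$, we have $2\|\bar P^*-P\|\le\mathbb E|\widehat W-1|$.

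Fix $\epsilon>0$. The sum of the terms with $V_x\le\epsilon$ has variance at most $\epsilon$. The other terms have total mean equal to the probability that $V_x>\epsilon$ when $x\sim P$ and $T\sim\mathbb P_\lambda$ independently. Under that law, $\ln V_x$ has mean $mI(1)-H_1$ and variance $O(m)$, so this probability tends to 0. Thus $\mathbb E|\widehat W-1|\le\sqrt\epsilon+o(1)$.

(b) Put $\eta=\beta\lambda$, $\tau=\tanh\eta$, $v=m(1-\tau^2)$ and

$$Y_*=u_\beta/\lambda+m\tau-\ln(2\pi v)/(2\eta).$$

Let $d_x(r)$ be the density of $Y_x$ at $Y_*+r$. With $z=E(x)/\lambda-Y_*-r$, it equals $\mathbb Eg'(T+z)$. Using (1), (3) and $H_\beta=mI(\beta)$, we obtain

$$d_x(r)=P_\beta(x)e^{-\eta r}\sqrt{2\pi v}\;\mathbb E_\eta\psi(T+z),\qquad\psi(t)=e^{-\eta t}g'(t).$$

The function $\psi$ decays at least exponentially in both directions, uniformly along the sequence. So the periodic function $\Omega(z)=2\sum_{k\in m+2\mathbb Z}\psi(k+z)$ lies between two positive constants.

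The local limit theorem for the binomial gives $\sqrt{2\pi v}\,\mathbb P_\eta[T=k]=2e^{-(k-m\tau)^2/2v}+o(1)$, uniformly in $k\in m+2\mathbb Z$. This Gaussian factor is $v^{-1/2}$-Lipschitz in $k$. Consequently $d_x(r)\le CP_\beta(x)e^{-\eta r}$ for all $r$, and

$$d_x(r)=P_\beta(x)e^{-\eta r}\,[G(x)\Omega(z)+o(1)] \tag{6}$$

uniformly in $x$ and in $|r|\le R$, for each fixed $R$.

Jensen's inequality and $\sigma_\beta^2=O(m)$ give $\sum_xP_\beta(x)G(x)\ge c$. Let $F$ be the distribution function of $\max_xY_x-Y_*$. The density bounds and independence give $1-F(R)\le Ce^{-\eta R}$ and, eventually, $F(-R)\le\exp(-ce^{\eta R})$.

Also $\max_xP_\beta(x)\to0$, since $P_\beta(x)(\ln P_\beta(x)+H_\beta)^2\le\sigma_\beta^2$ and $H_\beta\ge cm$. Thus, on $[-R,R]$, omitting one score changes $F$ by a factor $1+o(1)$.

Now $\bar P^*(x)=\int d_x(r)\prod_{y\ne x}\mathbb P[Y_y<Y_*+r]\,dr$. By (6), and up to a total $\ell_1$ error of $Ce^{-\eta R}+o(1)$, this equals

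$$P_\beta(x)G(x)\int_{-R}^Re^{-\eta r}F(r)\,\Omega(E(x)/\lambda-Y_*-r)\,dr.$$

Let $R\to\infty$ slowly. Define $\omega(E(x))$ to be the integral, rescaled to have mean 1 over a period. It is a positive mixture of translates of $\Omega(\cdot/\lambda)$, and its period is $2\lambda=\ln(1/p)$. This proves the convergence. The bound $Q\le CP_\beta$ follows from $G\le1$ and $\sum_xP_\beta(x)G(x)\ge c$.

Finally, the $j$th Fourier coefficient of $\Omega$ has modulus $|\Gamma(1-\beta+i\pi j/\lambda)|$. The product formula for $\Gamma$ gives $|\Gamma(a+it)|/\Gamma(a)\le(\pi t/\sinh\pi t)^{1/2}$ for $0<a\le1$. Therefore

$$|\omega-1|\le2\sum_{j\ge1}\left(\frac{\pi^2j/\lambda}{\sinh(\pi^2j/\lambda)}\right)^{1/2},$$

which is below $10^{-5}$ when $p\ge1/2$. □

Since $Q\le CP_\beta$, any statistic that concentrates under $P_\beta$ concentrates at the same value under $\bar P$. Applying the bound $Q\le CP_\beta$ to centered signed sums of the variables gives

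$$\mathrm{err}(\bar P,P_\beta)\le\frac Cn\Big(\sum_{i,j}|\operatorname{Cov}_{P_\beta}(x_i,x_j)|\Big)^{1/2}+o(1). \tag{7}$$

If $H_1$ is known and $mI(1)>H_1$, the change of temperature can be undone in advance. Solve $mI(\gamma)=H_1$ and run the algorithm on $w^{1/\gamma}$. That model has effective inverse temperature $\gamma$, so its tempered distribution is $P$.

## 4. Examples

We first give a numerical illustration, and then show that three of the hypotheses cannot be dropped.

### 4.1. Independent Bits

Let the variables be independent with $P(x_i=1)=0.1$, and take $p=f=1/2$. The relative variance of $W$ is $((10/9)^m-1)\,0.82^n$, which is exponentially large once $m>1.89n$. The plain average nevertheless remains asymptotically exact up to $m\approx5.74n$. At $m\approx38n$ we have $\beta=1/2$. By (7), the reported marginals then tend to $0.25$, and by Propositions 1 and 2 the violation rate has risen from $1/3$ to $0.414$.

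### 4.2. Logarithmic Length Is Necessary

Let $m=k=\lfloor n/10\rfloor$. Let $S_1$ be the subcube in which the first $k$ variables are free and the rest are 0. By the Gilbert–Varshamov bound, there is a set $S_2\subseteq\{x:x_n=1\}$ of $2^k$ points with pairwise distances at least $n/4$. Let $w$ be the indicator of $S_1\cup S_2$. Every $P_\gamma$ gives $x_n=1$ probability $1/2$, and so does $\bar P^*$.

Suppose $l\le\ln n$, and let $\widehat W_j$ be the contribution of $S_j$ to $W$ divided by its mean. The two means are equal. We have $\mathbb E\widehat W_2^2\le1+\exp(me^{-l/2})$. The Paley–Zygmund and McDiarmid inequalities then give, with high probability,

$$\ln\widehat W_2\ge-C\big(ne^{-l/4}+\sqrt{n\ln n}\big).$$

For large $n$, a constraint misses the free variables of $S_1$ with probability at least $e^{-l/9}$. It then multiplies $\widehat W_1$ by $1\pm\theta$, whose logarithm has negative mean. The part of $\widehat W_1$ due to the other constraints has mean 1. By the inequalities of Hoeffding and Markov, with high probability,

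$$\ln\widehat W_1\le-cne^{-l/9}+C\sqrt{n\ln n}.$$

Hence there is a constant $l_0$ such that $\bar P(x_n=1)\to1$ whenever $l_0\le l\le\ln n$. All other hypotheses of Propositions 4(b) and 6(a) hold here.

### 4.3. Concentration of the Log-Weight Is Necessary

Take $f=1/2$, $m=n$, and disjoint sets $S_1,S_2,S_3$ with $|S_j|=\lceil e^{jnI(1)/4}\rceil$. Put

$$\varphi_j=\min_{0<\gamma\le1}\frac{jI(1)/4+\ln\cosh(\gamma\lambda)}{\gamma}.$$

This is a minimum of affine functions of $j$, and the three minimizers are unique and distinct. So $2\epsilon:=\varphi_2-(\varphi_1+\varphi_3)/2>0$. Give the points of the three sets weights $e^{-n\varphi_1}$, $e^{-n(\varphi_2-\epsilon)}$ and $e^{-n\varphi_3}$.

Apply Proposition 2 and McDiarmid's inequality to the indicator of each set. With high probability, the three contributions to $W$ are $e^{o(n)}$, $e^{\epsilon n+o(n)}$ and $e^{o(n)}$. Thus $\bar P(S_2)\to1$.

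On the other hand, $P_\gamma(S_2)\le2e^{-\gamma\epsilon n}\sqrt{P_\gamma(S_1)P_\gamma(S_3)}$ for all $\gamma\ge0$, and $P_\gamma(S_2)\le e^{-cn}P_\gamma(S_3)$ for small $\gamma$. So the plain average selects a phase that is exponentially unlikely at *every* temperature.

### 4.4. Softness Is Necessary

Take $p=0$ and $f=1/2$, and discard trials in which no configuration survives. Let $w$ be the indicator of an $m$-dimensional subspace $S$ together with $2^m$ vectors that are linearly independent modulo $S$.

As $m\to\infty$, the number $N$ of survivors outside $S$ tends in law to Poisson(1), independently of the survivors in $S$. The corank of $A$ on $S$ equals $k$ with limiting probability

$$\pi_k=2^{-k^2}\prod_{i\ge1}(1-2^{-i})\prod_{i=1}^k(1-2^{-i})^{-2}.$$

Given corank $k$, the set $S$ has $2^k$ survivors with probability $2^{-k}$, and none otherwise. The averaged mass of $S$ therefore tends to

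$$\frac{\sum_k\pi_k\,\mathbb E[1/(2^k+N)]}{1-e^{-1}(1-\sum_k2^{-k}\pi_k)}\approx0.4929.$$

Independent noise gives $1/2$, so Proposition 4(a) fails for hard constraints.

## 5. Conclusion

Dropping the partition function weights from the estimator of Zhu and Ermon has a precise effect on models with concentrated log-weight. With long enough constraints, it introduces no asymptotic bias below the capacity threshold, and it tempers the model above the threshold.

Our results assume exact inference in the perturbed models, and the constants are not meant for parameters as small as $l=4$ and $m=20$. In the window around the threshold, the KL bound and the invariance principle still apply, but we have not given a closed form for the limit.

## Appendix: Proof of Proposition 4

We may assume that $m$ is large.

### A.1. Replacing One Constraint at a Time

Choose a level $Y_0$ such that $\mathbb P[\max_xY_x<Y_0]=1/m$ with independent signs. Let $X'$ be the maximizer of the score if the maximum is at least $Y_0$, and a failure symbol otherwise. Then $\|\bar P-\bar P^*\|$ is at most $1/m$ plus the distance between the laws of $X'$ in the two models.

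Call $x$ *marked* if $Y_x\ge Y_0-2$. Put $t_x=Y_0-2-E(x)/\lambda$, so that $x$ is marked with probability $q_x=\mathbb Eg(T-t_x)$. The choice of $Y_0$ gives $\sum_x\mathbb P[Y_x\ge Y_0]\le\ln m$. Since $g(z+2)\le g(z)/p$,

$$\Lambda:=\sum_xq_x\le\frac{\ln m}p,\qquad\sum_{|J|=r}\,\prod_{x\in J}q_x\le\frac{\Lambda^r}{r!}. \tag{8}$$

We use Lindeberg's replacement method. In hybrid $a$, the first $a$ rows of signs come from parity constraints and the others are independent. To compare hybrids $a-1$ and $a$, condition on the $\xi_x$ and on every row except $a$. Put $Y_x^-=Y_x-s_a(x)$ and

$$\mathcal N=\{x:Y_x^-\ge Y_0-1\text{ and }Y_x^-\ge\max_yY_y^--2\}.$$

Then $X'$ is determined by the restriction of row $a$ to $\mathcal N$. The distance between the laws of $X'$ in the two hybrids is therefore at most the expected distance of this restriction from uniform. Call that expectation $\epsilon_a$. Whatever row $a$ is, all members of $\mathcal N$ are marked, and their scores are within 4 of each other.

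For a parity row and a nonempty set $U$ of configurations with XOR $\oplus U$,

$$\mathbb E\prod_{x\in U}s_a(x)=\begin{cases}(1-2f)^{|\oplus U|},&|U|\text{ even},\\0,&|U|\text{ odd},\end{cases} \tag{9}$$

where $0^0=1$.

### A.2. XORs of Marked Configurations

A product of biased sign vectors is less biased than its factors. This fact is used for random linear codes by Guruswami et al. (2010) and Hao et al. (2019). We need a weighted version.

**Proposition 7.** *Let $r\ge2$, and let $s(x_1),\dots,s(x_r)$ be independent and uniform. Suppose $s(y)=\zeta\,s(x_1)\cdots s(x_r)$ coordinatewise, where $\zeta$ is an independent random sign vector. If $t_{x_1}\le t_y$ and $0\le t\le\min(t_y,m)$, then*

$$\mathbb P[y\text{ marked}\mid x_1,\dots,x_r\text{ marked}]\le Ce^{-ct^2/m}.$$

*Proof.* After conditioning, the vectors $s(x_i)$ remain independent, and each is exchangeable. Let $T'$ be the coordinate sum of $\zeta s(x_2)\cdots s(x_r)$. Put $z=\epsilon t$ for a small constant $\epsilon$. Each of the following fails with conditional probability at most $Ce^{-cz^2/m}$.

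1. We have $-z\le T(x_i)\le\theta m+z$ for $i=1,2$. Indeed, $g(k)$ increases and $g(k)e^{-\lambda k}$ decreases in $k$. So the conditional law of $T(x_i)$ lies stochastically between its laws under $\mathbb P_0$ and $\mathbb P_\lambda$.

2. We have $T(x_1)\le t_y+z$. This is trivial if $t_y\ge m$. Otherwise $q_{x_1}\ge g(0)\mathbb P[T\ge t_y]$, and log-concavity of the binomial gives, for even $j\ge0$,
$$\frac{\mathbb P[T\ge t_y+j]}{\mathbb P[T\ge t_y]}\le\frac{\mathbb P[T\ge j]}{\mathbb P[T\ge0]}\le2e^{-j^2/2m}.$$

3. We have $|T'|\le|T(x_2)|+z$ and $T(y)\le|T(x_1)T'|/m+z$. Both follow from the inequality of Hoeffding (1963) for sampling without replacement. It shows that the inner product of an exchangeable sign vector with an independent one is within $z$ of the product of their sums divided by $m$, except with probability $2e^{-z^2/8m}$.

When all three hold, $T(y)\le(t_y+z)(\theta+2\epsilon)+z\le(1-\epsilon)t_y$, provided $\epsilon$ is small in terms of $1-\theta$. Marking $y$ then requires $\xi_y\ge z$, which has probability at most $e^{-\lambda z}\le e^{-\lambda\epsilon t^2/m}$. □

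### A.3. Proof of Part (a)

Call a minimal nonempty set of even size with XOR zero a *circuit*. By (9), $\epsilon_a$ is at most the probability that $\mathcal N$ contains a circuit.

Write a circuit as $J\cup\{y\}$ with $t_y$ maximal. Then $r=|J|$ is odd, $r\ge3$, and $y=\oplus J$ is determined by $J$. In every hybrid, its sign vectors have the form required by Proposition 7, with $\zeta$ equal to 1 on parity rows and uniform on the others.

Put $t=\sqrt m\ln m$. By Proposition 7 and (8), circuits with $t_y\ge t$ contribute at most $Ce^\Lambda e^{-c\ln^2m}\le Cm^{-2}$.

The other circuits consist of *heavy* configurations, meaning those with $t_x<t$. The ratio $\mathbb P[T=k+2]/\mathbb P[T=k]=(m-k)/(m+k+2)$ gives the standard binomial bound

$$\max_{k\ge z}\mathbb P[T=k]\le C\,\frac{z^++\sqrt m}{m}\,\mathbb P[T\ge z].$$

Apply it with $z=t_x-\xi_x$, so that $z^+\le t+(-\xi_x)^+$, and average over $\xi_x$. The two factors on the right are monotone in $\xi_x$ in opposite directions, so the mean of their product is at most the product of their means. Thus, for heavy $x$ and any interval $L$ of length 8,

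$$\mathbb P[x\text{ marked},\,Y_x\in L]\le\varepsilon q_x,\qquad\varepsilon=C\ln m/\sqrt m.$$

So the members of $J$ are all marked, with scores within 4 of each other, with probability at most $\varepsilon^{r-1}\prod_{x\in J}q_x$. By (8), the total for $r\ge5$ is at most $\varepsilon^4\Lambda^5e^{\varepsilon\Lambda}=O(m^{-2}\ln^9m)$.

For $r=3$, we gain a further factor from the score of $y$. Condition on $T(x_1)$, $s(x_2)$, $s(x_3)$, $\zeta$ and the Gumbel variables. Suppose $|T(x_1)|,|T'|\le m/2$. Then $T(y)$ is a constant plus four times a hypergeometric variable of variance at least $cm$. That variable is a sum of independent Bernoulli variables, so its atoms are at most $C/\sqrt m$. These circuits therefore contribute

$$C\varepsilon^2\Lambda^3/\sqrt m=O(m^{-3/2}\ln^5m).$$

The event $\max(|T(x_1)|,|T'|)>m/2$ has unconditional probability at most $4e^{-m/8}$ for each triple. There are at most $\Lambda/(g(0)\mathbb P[T\ge t])\le e^{C\ln^2m}$ heavy configurations, so these events are negligible.

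We conclude that $\epsilon_a\le Cm^{-3/2}\ln^5m$. Summing over $a$ proves (a). □

### A.4. Proof of Part (b)

We have $q_x\ge g(-t_x)/2\ge\min(1,e^{-\lambda t_x})/4$. Since $e^{-\lambda t_x}$ is proportional to $w(x)$ and $\max P\le e^{-\alpha n}$,

$$\Lambda\ge\tfrac14e^{\alpha n}\min\big(1,\max_xe^{-\lambda t_x}\big).$$

By (8), every $t_x$ is at least $cm$.

Fix a small constant $\delta>0$. Call a set *separated* if each of its nonempty subsets of even size has XOR of weight greater than $\delta n$. Choose $r_0=O(\ln m)$ with $\Lambda^{r_0}/r_0!\le m^{-2}$. Take $K$ large enough that $2^{r_0}e^{-2\delta l}\le n^{-3}$.

By (9) and Fourier expansion, a parity row restricted to a separated set of size at most $r_0$ has density within $n^{-3}$ of 1, relative to uniform. In any hybrid, such a set is therefore entirely marked with probability at most $2\prod q_x$. In particular, the probability that some separated set of size $r_0$ is entirely marked is at most $2m^{-2}$. Hence

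$$\epsilon_a\le n^{-3}+2m^{-2}+\mathbb P[\text{some minimal non-separated set of size}\le r_0\text{ is entirely marked}].$$

Write such a set as $U=J\cup\{y\}$ with $t_y$ maximal. By minimality, $|U|$ is even and $d=|\oplus U|\le\delta n$. Put $\rho=(1-2f)^d$.

*Sets with $|J|\ge3$.* The density of a parity row on $U$ is within $n^{-3}$ of the ideal density $1+\rho\prod_{x\in U}s_a(x)$. On the support of the true law, the ideal density is at least $1/n$: it equals 2 if $d=0$, and it is at least $2f$ otherwise. Using the ideal density in all parity rows therefore costs a factor of at most $(1+n^{-2})^m\le2$.

The ideal law has the form required by Proposition 7, which we apply with $t=cm$. Each $J$ allows at most $e^{nh(\delta)}$ choices of $y$. The total is at most $Ce^{\Lambda+nh(\delta)-cm}$, where $c$ does not depend on $\delta$. This is exponentially small when $\delta$ is small.

*Pairs $U=\{x,y\}$.* Here $d\ge1$. Let $\tanh\eta=\min(t_x/m,\theta)$, so that $c\le\eta\le\lambda$. Since $g(z)\le e^{\eta z/2}$ and $t_y\ge t_x$, inequality (4) gives

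$$\mathbb P[x,y\text{ marked}]\le\cosh^m(\eta)\,e^{-\eta t_x}e^{-\kappa m(1-\rho)}.$$

Either $|k_\eta-t_x|\le2$, or $\eta=\lambda$ and $k_\eta\le t_x+2$. In both cases $g(k_\eta-t_x)\ge ce^{\eta(k_\eta-t_x)}$, so (3) gives $q_x\ge c\cosh^m(\eta)e^{-\eta t_x}/m$. Using $1-\rho\ge\min(fd,1/2)$, the total over all pairs is at most

$$Cm\Lambda\left[(1+e^{-cl})^n-1+e^{nh(\delta)-cm}\right].$$

This is $O(n^{-2})$ if $\delta$ is first chosen small and $K$ is then chosen large.

Thus $\epsilon_a=O(n^{-2})$, and summing over $a$ proves (b). □
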